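# When Do Disturbed Data Give an Exact Stochastic Fundamental Lemma? A Sharp Threshold for Generic VARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact stochastic fundamental lemmas rely on measured disturbances or on a record during which no disturbance acts. We determine when a single disturbed record can take their place. We study VARX systems with exactly measured outputs, $d$ regressors and i.i.d. disturbances. The disturbance distribution is a mixture of densities on countably many known analytic manifolds, which includes finite polynomial chaos expansions with absolutely continuous and discrete germs. A partial disturbance sensor is allowed but not required. The answer depends on one geometric index $\kappa\in[0,1]$. If $\kappa=0$, no finite record gives an exact lemma, except on a null set of systems. If $\kappa>0$, then for almost every system and any dithered input, $(1+o(1))\,d/\kappa$ samples determine all disturbance realizations exactly with high probability as $d\to\infty$. No experiment design improves the constant. For a single polynomial chaos with an absolutely continuous germ and $\kappa>0$, we also show that linear algebra on a longer record gives exact undisturbed predictions. This holds for every controllable state-space system with a left-invertible disturbance channel.

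**Keywords:** Fundamental lemma, stochastic systems, polynomial chaos, exact disturbance recovery, information dimension

## 1. Introduction

The fundamental lemma of Willems et al. (2005) represents a controllable Linear Time Invariant (LTI) system exactly by one finite record. Pan et al. (2023) extended it to trajectories of random variables by means of Polynomial Chaos Expansions (PCE), at the price of recording the disturbances. Ou et al. (2025) used superposition and causality to remove the disturbances from the Hankel matrices. Their lemma needs a record of the undisturbed system instead. When only disturbed data exist, they estimate the disturbances by least squares and leave the accuracy of this step open.

Later work has quantified such approximations. Pan et al. (2026) prove consistency of the least-squares residuals, and Teutsch and Leibold (2026) bound the prediction error for sub-Gaussian disturbances. Li and Mo (2025) and Sasfi et al. (2026) give convergence rates and confidence bounds for related predictors. None of these results is exact at a finite record length. We therefore ask for which disturbance distributions a disturbed record gives an *exact* lemma, and how long that record must be.

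We answer both questions for almost every Vector AutoRegressive model with eXogenous input (VARX), under i.i.d. disturbances with a piecewise analytic distribution. Let $\mathcal T$ be the random subspace of directions in which the disturbance can move within its manifold without changing a sensor reading, if there is one. Define

$$
\kappa:=1-\max_{\mathcal W\neq\{0\}}\frac{\mathbb E[\dim(\mathcal W\cap\mathcal T)]}{\dim\mathcal W},\tag{1}
$$

where $\mathcal W$ ranges over deterministic subspaces. Theorem 1 shows that exact recovery from finite data is possible if and only if $\kappa>0$, and that the transition occurs at $d/\kappa$ samples. A disturbed sample is thus worth $\kappa$ undisturbed ones. No stability assumption is needed, and one input channel suffices. For instance, a PCE with one continuous germ that spans $n_y\ge2$ output directions has $\kappa=1-1/n_y$, however large the disturbance is.

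The estimator that attains the threshold is not claimed to be computationally efficient. Theorem 2 gives a linear-algebraic alternative for a single PCE with a continuous germ. It needs more data, but it does not use the PCE coefficients and it covers controllable state-space models with a left-invertible disturbance channel.

Exact identification has been studied for disturbances that vanish at many time instants (Bako and Ohlsson, 2016; Yalcin et al., 2023) and for noise-free analytic models (Alberti et al., 2026; Boullé et al., 2026). The closest thresholds come from lossless analog compression (Wu and Verdú, 2010; Alberti et al., 2019), from which we take the idea of decoding by dimension. For scalar disturbances without a sensor, $1-\kappa$ is Rényi's information dimension. Extrema over subspaces similar to (1) occur in thresholds for random codes (Levi et al., 2024). These threshold results use random or generic matrices that are independent of the unknown signal. Here the regressors have Hankel structure and depend on the disturbances to be recovered. Lemmas 2–4 address this difficulty.

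Section 2 introduces the setting. Section 3 proves the threshold and two extensions. Section 4 evaluates examples, and Section 5 concludes.

#### Notation

Capital letters $U,Y,V,M,Z,S$ denote random variables, and lower-case letters denote their realizations. We write $\mathbb I_{[a,b]}=\{a,\dots,b\}$ and $a^+=\max\{a,0\}$. The Hankel matrix of depth $L$ of a sequence $z_{[1,T]}$ is $\mathcal H_L(z_{[1,T]})$. The $i$-dimensional Hausdorff measure is $\mathrm{vol}_i$. A *manifold* is a connected, embedded, real-analytic submanifold of a Euclidean space. "Almost every system" refers to Lebesgue measure on the coefficients.

## 2. Preliminaries

Following Ou et al. (2025), up to a shift of the disturbance index, we study

$$
Y_k=\Theta Z_k+V_k,\qquad Z_k:=(U,Y)_{[k-T_{\rm ini},k-1]}\in\mathbb R^d .\tag{2}
$$

Here $d=T_{\rm ini}(n_u+n_y)$ with $n_u\ge1$, and $\Theta\in\mathbb R^{n_y\times d}$ is unknown. The initial window $z_1$ is arbitrary, fixed and known.

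A sensor may deliver a reading $M_k\in\mathbb R^{n_m}$ related to $V_k$. The case $n_m=0$ means that there are no disturbance data at all. The pairs $S_k=(V_k,M_k)$ are i.i.d., and the record is $(u,y,m)_{[1,T]}$.

**Assumption 1 (Dithered input).** Each $U_k$ is a measurable function of the data available at time $k$ plus a dither $\epsilon_k$. The dithers have densities and are independent of each other and of $(S_k)_k$.

This includes the stabilizing feedback with additive noise used by Ou et al. (2025).

The window obeys

$$
z_{k+1}=A_\Theta z_k+B_0u_k+E_0v_k,\qquad A_\Theta=A_0+E_0\Theta,\tag{3}
$$

where $A_0$ shifts the window and $B_0,E_0$ insert the newest input and output. The pair $(A_\Theta,B_0)$ is controllable for the system $y^1_k=u^1_{k-T_{\rm ini}}$, $y^{i+1}_k=y^i_{k-T_{\rm ini}}$, whose window consists of distinct delayed inputs. The controllability matrix is polynomial in $\Theta$, so the pair is controllable for almost every $\Theta$.

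### 2.1. Disturbance model and polynomial chaos

**Assumption 2 (Piecewise analytic distribution).** There are known Borel sets $\emptyset=\mathcal S_{-1}\subseteq\mathcal S_0\subseteq\dots\subseteq\mathcal S_{n_y+n_m}=\mathbb R^{n_y+n_m}$ such that, for each $i\ge 0$:

- $\mathcal S_i$ is covered by countably many $i$-dimensional manifolds;
- the distribution of $S_k$, restricted to $\mathcal S_i\setminus\mathcal S_{i-1}$, is absolutely continuous with respect to $\mathrm{vol}_i$.

Only the sets have to be known, not the probabilities. Define the dimension of a point by $r(s):=\min\{i: s\in\mathcal S_i\}$. Let $\mathcal M(s)$ be the first manifold in the covering of $\mathcal S_{r(s)}$ that contains $s$, and put

$$
\mathcal T_k:=\{h\in\mathbb R^{n_y}:(h,0)\text{ is tangent to }\mathcal M(S_k)\text{ at }S_k\}.
$$

The index $\kappa$ is given by (1) with $\mathcal T=\mathcal T_1$. The maximum is attained because $\mathcal W\mapsto\mathbb E[\dim(\mathcal W\cap\mathcal T)]$ is upper semicontinuous on each Grassmannian. Hence **$\kappa=0$ if and only if some fixed $h\ne0$ lies in $\mathcal T$ almost surely.**

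Assumption 2 holds whenever $S=\Psi_J(\xi)$, where $J$ is discrete, each $\Psi_j$ is polynomial, and the germ $\xi$ has a density given $J$. Indeed, outside a null set $\Psi_j$ has constant rank and is locally a submersion onto a manifold. The tangent space at $S$ is almost surely the range of the Jacobian $\Psi_J'(\xi)$. This class contains finite Wiener–Askey expansions with continuous and discrete germs (Xiu and Karniadakis, 2002), piecewise polynomial expansions, and all mixtures of atoms and densities. Singular continuous germs are not covered.

We use two standard facts (Federer, 1969, Section 3.2).

- **(F1)** Let $\Phi$ be $C^1$ on a manifold of dimension at most $n$. The image of the set where $\operatorname{rank}\mathrm d\Phi<n$ is $\mathrm{vol}_n$-null.
- **(F2)** Two $n$-dimensional $C^1$ submanifolds have the same tangent space at $\mathrm{vol}_n$-almost every common point.

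By (F2), $\kappa$ does not depend on the choice of coverings.

### 2.2. Stochastic fundamental lemma

The following is a one-step form of the lemma of Pan et al. (2023).

**Lemma 1.** *Let $\mathcal H_1(z_{[1,T]})$ have full row rank. Square-integrable random variables $(U,Y,V)$ satisfy (2) for $k\in\mathbb I_{[1,N]}$ if and only if there are square-integrable $G_k$ with*

$$
\begin{bmatrix}\mathcal H_1(z_{[1,T]})\\ \mathcal H_1\big((y-v)_{[1,T]}\big)\end{bmatrix}G_k=\begin{bmatrix}Z_k\\Y_k-V_k\end{bmatrix},\qquad k\in\mathbb I_{[1,N]}.\tag{4}
$$

*Proof.* The lower block of the matrix is $\Theta$ times the upper block, so (4) implies (2). For the converse take $G_k=\mathcal H_1(z_{[1,T]})^\dagger Z_k$. ∎

Conversely, any exact description of the trajectories of (2) determines $\Theta$, and hence $v_{[1,T]}$. An exact lemma from the record is therefore equivalent to exact recovery of $\Theta$.

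## 3. Exact uncertainty propagation from disturbed data

We choose the explanation of the record whose disturbances have the smallest total dimension. That is, we minimize

$$
\mathcal J(\Theta'):=\sum_{k=1}^T r(y_k-\Theta'z_k,\;m_k)\quad\text{over }\Theta'\in\mathbb R^{n_y\times d}.\tag{5}
$$

The analysis splits the record at a time $T_0<T$ and uses two conditions:

$$
\Delta z_k\in\mathcal T_k\ \text{ for all }k\in\mathbb I_{[2,T_0]}\quad\Longrightarrow\quad\Delta=0\qquad(\Delta\in\mathbb R^{n_y\times d}),\tag{L}
$$

$$
\mathcal T_{T_0+1}\cap\dots\cap\mathcal T_T=\{0\}.\tag{G}
$$

Condition (L) excludes infinitesimal changes of $\Theta$. Together with (G), it will exclude all competitors.

### 3.1. A random interpolation problem

We first replace the regressors by monomials. Fix distinct real numbers $\lambda_1,\lambda_2,\dots$. Let $\mathcal P_{n,e}$ be the space of $\mathbb R^{n_y}$-valued polynomials $P$ of degree less than $e$ such that $P(\lambda_k)\in\mathcal T_k$ for $k\in\mathbb I_{[1,n]}$.

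**Lemma 2 (Interpolation in random subspaces).** *Let $\beta_n$ be binomially distributed with parameters $(n,\kappa)$. For all $n,e\ge0$,*

$$
\mathbb E[\dim\mathcal P_{n,e}]\le n_y\,\mathbb E[(e-\beta_n)^+].
$$

*Proof.* Write $a_{n,e}=\dim\mathcal P_{n,e}$, so that $a_{0,e}=n_ye$ and $a_{n,0}=0$. For $e\ge1$, consider evaluation at $\lambda_{n+1}$ on $\mathcal P_{n,e}$. The nodes are distinct and the $\mathcal T_k$ are linear spaces, so its kernel is $(\lambda-\lambda_{n+1})\mathcal P_{n,e-1}$. Denoting its range by $\mathcal W$, we get

$$
\dim\mathcal W=a_{n,e}-a_{n,e-1},\qquad a_{n+1,e}=a_{n,e-1}+\dim(\mathcal W\cap\mathcal T_{n+1}).\tag{6}
$$

The space $\mathcal W$ is independent of $\mathcal T_{n+1}$. By (1),

$$
\mathbb E[a_{n+1,e}]\le(1-\kappa)\,\mathbb E[a_{n,e}]+\kappa\,\mathbb E[a_{n,e-1}].
$$

The claimed bound satisfies this recursion with equality and has the same boundary values. Induction on $n$ finishes the proof. ∎

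### 3.2. Superposition and local uniqueness

Next we transfer the interpolation problem to the recorded trajectory.

**Lemma 3.** *Let $(A_\Theta,B_0)$ be controllable, and fix the realizations $s_{[1,T]}$. Suppose that no nonzero polynomial $P$ of degree less than $d$ satisfies $P(2^k)\in\mathcal T_k$ for all $k\in\mathbb I_{[2,T_0]}$. Then (L) holds for Lebesgue-almost every input sequence.*

*Proof.* Choose $\gamma$ with $b:=B_0\gamma\ne0$. By Heymann's lemma (Heymann, 1968), some state feedback makes (3) controllable from the single vector $b$. Single-input pole placement then gives $K$ such that $A_\Theta+B_0K$ has the eigenvalues $1,2,\dots,2^{d-1}$ and the cyclic vector $b$.

Apply $\bar u_1=\gamma$ and $\bar u_k=K\bar z_k$, $k\ge2$, to the undisturbed system with $\bar z_1=0$. Then

$$
\bar z_k=(A_\Theta+B_0K)^{k-2}b=\sum_{j=0}^{d-1}2^{jk}b_j,\qquad k\ge2,
$$

for a basis $b_0,\dots,b_{d-1}$ of $\mathbb R^d$. Thus $\Delta\bar z_k=P(2^k)$ with $P(\lambda)=\sum_j\lambda^j\Delta b_j$. By hypothesis, (L) holds with $\bar z$ in place of $z$.

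Now apply $\rho\bar u$ to the disturbed system. By superposition, $z_k=\rho\bar z_k+z_k^0$ with $z_k^0$ independent of $\rho$. Condition (L) states that the linear map $\Delta\mapsto(\Delta z_k \bmod \mathcal T_k)_k$ is injective. Injectivity is an open property and $z_k/\rho\to\bar z_k$, so (L) holds for large $\rho$.

The matrix of this map is affine in the input sequence. One of its minors of order $n_yd$ is therefore a nonzero polynomial in the input, and it vanishes only on a null set. ∎

The exploding input is used only in the proof. It is never applied to the plant.

### 3.3. Causality and global uniqueness

Comparing tangent spaces at two preimages is a familiar step in tensor identifiability (Chiantini and Ottaviani, 2012). Here causality turns that comparison into a short uniqueness argument.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $d\le T_0<T$. For almost every $\Theta$, almost surely, (L) and (G) together imply that $\Theta$ is the unique minimizer of (5).*

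*Proof.* Let $\Phi(\Theta,u,s)=(u,y,m)$ be the polynomial map defined by (2) on $\mathbb I_{[1,T]}$. Its differential sends $(\dot\Theta,\dot u,\dot v,\dot m)$ to $(\dot u,\dot y,\dot m)$, where

$$
\dot y_k-\Theta\dot z_k=\dot\Theta z_k+\dot v_k\tag{7}
$$

and $\dot z_k$ is the window of $(\dot u,\dot y)$ with $\dot z_1=0$. The true point $a=(\Theta,u,s)$ lies on

$$
\mathcal N=\mathbb R^{n_y\times d}\times\mathbb R^{n_uT}\times\mathcal M(s_1)\times\dots\times\mathcal M(s_T).
$$

There are countably many such product manifolds. Draw $\Theta$ independently from a positive density. Given $\Theta$ and $s$, the input has a density by Assumption 1. Hence, on the event that a given $\mathcal N$ is selected, the distribution of $a$ is absolutely continuous on $\mathcal N$. By Fubini's theorem we may discard a null set in each $\mathcal N$. In particular, we may assume that $(A_\Theta,B_0)$ is controllable.

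*Step 1: $\Phi|_{\mathcal N}$ is an immersion at $a$.* If a tangent vector is mapped to zero, then $\dot u=0$, $\dot m=0$ and $\dot\Theta z_k=-\dot v_k\in\mathcal T_k$. Condition (L) gives $\dot\Theta=0$, and then $\dot v=0$.

*Step 2: competitors have the same tangent space.* Let $\mathcal J(\Theta')\le\mathcal J(\Theta)$ and put $s_k'=(y_k-\Theta'z_k,m_k)$. The point $a'=(\Theta',u,s')$ satisfies $\Phi(a')=\Phi(a)$. It lies on a product manifold $\mathcal N'$ with $\dim\mathcal N'\le\nu:=\dim\mathcal N$.

For each such pair $(\mathcal N,\mathcal N')$, the parts where $\Phi$ has rank $\nu$ are countable unions of open sets on which $\Phi$ is an embedding. By (F1), the rest of $\mathcal N'$ has a $\mathrm{vol}_\nu$-null image. By (F2), the common points of two embedded pieces at which their tangent spaces differ are also $\mathrm{vol}_\nu$-null. The preimages of these sets in the immersive part of $\mathcal N$ are null. After discarding them, we have, simultaneously for all competitors,

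$$
\operatorname{range}\mathrm d(\Phi|_{\mathcal N'})_{a'}=\operatorname{range}\mathrm d(\Phi|_{\mathcal N})_{a}.\tag{8}
$$

*Step 3: causality.* Suppose that $\Delta:=\Theta'-\Theta\neq0$. By controllability there is a smallest $i\le d-1$ with $\Delta A_\Theta^iB_0\ne0$. Since $A_{\Theta'}=A_\Theta+E_0\Delta$, we have $A_{\Theta'}^jB_0=A_\Theta^jB_0$ for $j\le i$. Choose $\gamma$ such that $h:=\Delta A_\Theta^iB_0\gamma\ne0$.

Fix $k^*\in\mathbb I_{[T_0+1,T]}$. At $a'$, vary only the input, by the impulse $\gamma$ at time $k^*-i-1\ge1$. The resulting variation of the record has $\dot m=0$ and $\dot y_k=\Theta'\dot z_k$. Moreover, $\Delta\dot z_k=0$ for $k<k^*$ and $\Delta\dot z_{k^*}=h$.

By (8), the same variation comes from a tangent vector at $a$. By (7), there is a matrix $\dot\Theta$ with

$$
\Delta\dot z_k-\dot\Theta z_k\in\mathcal T_k\qquad\text{for all }k\in\mathbb I_{[1,T]}.
$$

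The indices $k\le T_0$ and (L) give $\dot\Theta=0$. The index $k^*$ then gives $h\in\mathcal T_{k^*}$. Since $h$ does not depend on $k^*$, this contradicts (G). ∎

### 3.4. A lower bound for arbitrary experiments

The next lemma does not require Assumption 1.

**Lemma 5.** *Let Assumption 2 hold. Fix a subspace $\mathcal W\ne\{0\}$ and put $c_k=\dim\mathcal W-\dim(\mathcal W\cap\mathcal T_k)$. For every measurable causal input policy, every measurable estimator $\hat\Theta$, and almost every $\Theta$,*

$$
\mathbb P_\Theta\Big[\hat\Theta=\Theta\ \text{ and }\ \sum_{k=1}^Tc_k<d\dim\mathcal W\Big]=0 .
$$

*Proof.* By conditioning on any internal randomness, we may take the policy and the estimator to be deterministic. Let $\mathcal D$ be the space of matrices whose columns lie in $\mathcal W$, and let $\mathcal Q$ be any manifold contained in a translate of $\mathcal D$. We show by induction on $T$, for all initial windows, policies and estimators, that

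$$
\mathbb P_\Theta\Big[\hat\Theta=\Theta\ \text{ and }\ \sum_{k=1}^Tc_k<\dim\mathcal Q\Big]=0\quad\text{for almost every }\Theta\in\mathcal Q.\tag{9}
$$

For $T=0$ the estimator is constant, and a point is null in $\mathcal Q$ whenever $\dim\mathcal Q>0$.

For $T\ge1$, fix a covering manifold $\mathcal M$ and restrict to the event $\mathcal M(S_1)=\mathcal M$. The first observation is the analytic map

$$
\varphi(\Theta,v,m)=(\Theta z_1+v,\;m)\quad\text{on }\mathcal Q\times\mathcal M .
$$

It has constant rank outside a closed null set. The remainder is covered by countably many box charts in which $\varphi$ is a coordinate projection.

On a fiber within such a chart, $(v,m)$ is an affine function of $\Theta$. The fiber therefore projects diffeomorphically onto a manifold $\mathcal Q'\subseteq\mathcal Q$. The tangent space of $\mathcal Q'$ consists of the tangent vectors $\Delta$ of $\mathcal Q$ with $\Delta z_1\in\mathcal T_1$. Since $\Delta z_1\in\mathcal W$, we obtain $\dim\mathcal Q'\ge\dim\mathcal Q-c_1$.

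Along the fiber, the first observation and hence $z_2$ are constant. What remains is an experiment of length $T-1$ on $\mathcal Q'$, and the event in (9) implies $\sum_{k=2}^Tc_k<\dim\mathcal Q'$. By induction, this event has conditional probability zero at almost every point of the fiber. Fubini's theorem and the absolute continuity in Assumption 2 give (9).

Finally, apply (9) to the translates of $\mathcal D$, which have dimension $d\dim\mathcal W$, and integrate over them. ∎

### 3.5. The record length

Combining Lemmas 2–5 gives the main result.

**Theorem 1 (Threshold for an exact stochastic fundamental lemma).** *Consider (2) with i.i.d. $(S_k)_k$ satisfying Assumption 2. Let $\delta\in(0,1)$ and $\Lambda=\ln(2n_yd/\delta)$.*

*(i) Let Assumption 1 hold and let*

$$
\kappa T\ge d+\sqrt{2d\Lambda}+3\Lambda+2.\tag{10}
$$

*For almost every $\Theta$, with probability at least $1-\delta$, the true $\Theta$ is the unique minimizer of (5). On this event the residuals equal the disturbance realizations, and (4) built from the residuals represents (2) exactly for every horizon $N$.*

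*(ii) Let $\kappa T\le d-\sqrt{2d\ln(1/\delta)}$. For every causal input policy, every estimator and almost every $\Theta$, the probability of exact recovery is at most $\delta$. If $\kappa=0$, this probability is zero for every $T$.*

*(iii) Let $S=\Psi(\xi)$ for a single polynomial $\Psi$ and a germ with a density. Then (i) holds with probability one if (10) holds with $\Lambda=\ln(3n_yd)$. The probability in (ii) is zero whenever $\kappa T<d$.*

*Proof.* (i) Put $n'=\lceil\Lambda/\kappa\rceil$, $n=T-1-n'$ and $T_0=n+1$. By (10),

$$
\kappa n\ge d+\sqrt{2d\Lambda}+2\Lambda .
$$

Hence $T_0\ge d$ and $(\kappa n-d)^2\ge2\kappa n\Lambda$. The Chernoff bound gives $\mathbb P[\beta_n<d]\le e^{-\Lambda}$.

Apply Lemma 2 with $e=d$ to $\mathcal T_2,\dots,\mathcal T_{T_0}$. The interpolation hypothesis of Lemma 3 fails with probability at most $n_yd\,e^{-\Lambda}=\delta/2$. Given the disturbances, the input has a density. Thus (L) holds almost surely whenever that hypothesis holds.

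Apply Lemma 2 with $e=1$ to the last $n'$ subspaces. Condition (G) fails with probability at most $n_y(1-\kappa)^{n'}\le\delta/2$.

Lemma 4 now gives uniqueness. Uniqueness forces $\mathcal H_1(z_{[1,T]})$ to have full row rank, so Lemma 1 applies.

(ii) Take a maximizer $\mathcal W$ in (1). The variables $\eta_k=c_k/\dim\mathcal W$ are i.i.d., lie in $[0,1]$, and have mean $\kappa$. By Lemma 5 and the Chernoff bound, the probability of exact recovery is at most

$$
\mathbb P\Big[\sum_{k=1}^T\eta_k\ge d\Big]\le\exp\Big(-\frac{(d-\kappa T)^2}{2d}\Big)\le\delta .
$$

If $\kappa=0$, all $\eta_k$ vanish almost surely.

(iii) A polynomial matrix has constant rank almost everywhere. We have

$$
\dim\mathcal P_{n,e}=n_ye+\sum_{k=1}^n\operatorname{rank}\Psi'(\xi_k)-\operatorname{rank}\Big[(P,w_1,\dots,w_n)\mapsto\big((P(\lambda_k),0)-\Psi'(\xi_k)w_k\big)_k\Big],
$$

so this dimension is almost surely constant. The two exceptional events in (i) therefore have probability zero or one, and the choice $\delta=2/3$ shows that both have probability zero.

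In the same way, $\dim(\mathcal W\cap\mathcal T_k)$ is almost surely constant for each $\mathcal W$. Thus $\eta_k=\kappa$ almost surely in (ii). ∎

**Remark 1 (Sharpness).** Since $n_y<d$, for fixed $\delta$ the bounds in (i) and (ii) differ by a factor $1+O(\sqrt{\ln d/d})$. This holds uniformly in the distribution and in $n_u$, $n_y$ and $T_{\rm ini}$. Every dithered input is therefore optimal to first order. An exceptional set of systems in (ii) cannot be avoided, since a constant estimator is correct for one $\Theta$.

For tangent spaces in general position, the gap between the bounds does not grow with $d$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that there is $c\in\mathbb I_{[1,n_y]}$ such that, for each $\mathcal W$, $\dim(\mathcal W\cap\mathcal T)=(\dim\mathcal W-c)^+$ almost surely. Then $\kappa=c/n_y$. If $T<n_yd/c$, every estimator fails almost surely for almost every $\Theta$. If*

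$$
T\ge\lceil n_yd/c\rceil+\lceil n_y/c\rceil+1,
$$

*then minimizing (5) succeeds almost surely for almost every $\Theta$.*

*Proof.* The value of $\kappa$ follows from (1), and the negative part is Lemma 5 with $\mathcal W=\mathbb R^{n_y}$. Recursion (6) becomes $a_{n+1,e}=\max\{a_{n,e-1},\,a_{n,e}-c\}$, with solution $a_{n,e}=(n_ye-cn)^+$. Use this with $e=d$ and $e=1$, and apply Lemmas 3 and 4. ∎

### 3.6. Extensions to inexact data and state-space models

Exact recovery degrades continuously under small measurement errors. Write $\omega$ for the record and $\mathcal J(\Theta';\omega)$ for the cost (5).

**Proposition 1 (Perturbed records).** *Let Assumption 2 hold with closed semialgebraic sets $\mathcal S_i$, and let $\mathcal K\ni\Theta$ be compact. Almost surely, if (L) holds and $\Theta$ is the unique minimizer of (5), there is a constant $C$, depending on $\omega$ and $\mathcal K$, with the following property. If $\|\tilde\omega-\omega\|\le\sigma$ and $(\hat\Theta,\hat\omega)$ minimizes $\mathcal J$ over $\hat\Theta\in\mathcal K$ and $\|\hat\omega-\tilde\omega\|\le\sigma$, then $\|\hat\Theta-\Theta\|\le C\sigma$.*

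*Proof.* The points at which $\mathcal S_i$ is not locally an $i$-dimensional manifold form a set of dimension less than $i$. Almost surely, no $s_k$ with $r(s_k)=i$ is such a point.

Suppose that there are instances with $\|\hat\Theta_j-\Theta\|>j\sigma_j$ for $j=1,2,\dots$. Then $\sigma_j\to0$ and $\hat\omega_j\to\omega$. The function $r$ is lower semicontinuous, and $\mathcal J(\hat\Theta_j;\hat\omega_j)\le\mathcal J(\Theta;\omega)$. Uniqueness therefore gives $\hat\Theta_j\to\Theta$.

For large $j$, the residual pairs $s_k^j$ satisfy $r(s_k^j)\ge r(s_k)$ for all $k$. The cost inequality forces equality, so $s_k^j\in\mathcal S_{r(s_k)}$. Furthermore,

$$
s_k^j-s_k=\big(-(\hat\Theta_j-\Theta)z_k,\;0\big)+O(\sigma_j).
$$

Divide by $\|\hat\Theta_j-\Theta\|$ and pass to a subsequence. The limit gives $\Delta\ne0$ with $\Delta z_k\in\mathcal T_k$ for all $k$, which contradicts (L). ∎

We now drop the VARX structure and the knowledge of the sets $\mathcal S_i$. Consider

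$$
X_{k+1}=AX_k+BU_k+EV_k,\qquad Y_k=CX_k+FV_k,\tag{11}
$$

with unknown matrices, an arbitrary fixed initial state, and order at most $n\ge1$. The disturbance $V_k$ need not have dimension $n_y$, and $\mathcal T_k$ and $\kappa$ are defined in its own space. Let $(V_k,M_k)=\Psi(\xi_k)$, where $\Psi$ is an unknown polynomial and the $\xi_k$ are i.i.d. with a density.

The windows $(u,y,m)_{[1,L]}$ of (11) form the image of a polynomial map $\Gamma(x_1,u,\xi)$. Let $\mathcal X$ be the Zariski closure of this image. Choose $q$ such that $\mathcal X$ is the common zero set of polynomials of degree at most $q$. Such a $q$ exists by Hilbert's basis theorem.

Replace each column of $\mathcal H_L\big((u,y,m)_{[1,T]}\big)$ by the vector of its $n_q$ monomials of degree at most $q$. Let $\mathcal I$ be the left kernel of this lifted Hankel matrix, viewed as a space of polynomials. Define

$$
\mathcal R:=\{(\bar u,\bar y):\ \partial_{(\bar u,\bar y,0)}f\in\mathcal I\ \text{ for all }f\in\mathcal I\},\tag{12}
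$$

where $\partial$ denotes the directional derivative. Both $\mathcal I$ and $\mathcal R$ are found by solving linear equations. The idea of fitting and differentiating vanishing polynomials comes from Vidal et al. (2005).

**Theorem 2 (Undisturbed predictions from a lifted Hankel matrix).** *In this setting, let Assumption 1 hold, let $(A,B)$ be controllable, and let $\kappa>0$. Suppose that $F+C(\lambda I-A)^{-1}E$ has full column rank as a rational matrix. Put $L_0=n(n+3)$ and $L=L_0+N+n$, and let $T\ge n+L+n_q$. Then, almost surely:*

*(i) $\mathcal R$ contains every undisturbed trajectory of length $L$;*

*(ii) two elements of $\mathcal R$ with the same input and the same first $L_0$ outputs have the same first $L_0+N$ outputs.*

Thus a basis of $\mathcal R$ predicts undisturbed outputs over $N$ steps exactly, as a Hankel matrix of undisturbed data would.

*Proof. Step 1: $\mathcal I$ consists exactly of the polynomials of degree at most $q$ that vanish on $\mathcal X$.* Imagine that the experiment continues indefinitely. Let $k>j+n$ and $k'\ge k$. By controllability and Assumption 1, $(x_k,u_{[k,k']},\xi_{[k,k']})$ has a density given the history up to time $j$. Hence $i$ consecutive lifted windows starting after time $n$ almost surely have a rank $\rho(i)$ that does not depend on the starting time.

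Since $\rho\le n_q$, we have $\rho(i+1)=\rho(i)$ for some $i\le n_q$. Each further lifted window is then almost surely in the span of the preceding $i$. A polynomial of degree at most $q$ that vanishes on the recorded windows $n+1,\dots,n+i$ therefore vanishes on all later windows. Given those $i$ windows, a sufficiently late window is the image under $\Gamma$ of a variable with a density. The polynomial thus vanishes on $\mathcal X$. The reverse inclusion is immediate.

*Step 2: proof of (i).* By Step 1 and Taylor's formula, $(\bar u,\bar y)\in\mathcal R$ if and only if $\mathcal X$ is invariant under all translations along $(\bar u,\bar y,0)$. Undisturbed trajectories have this property by superposition.

*Step 3: proof of (ii).* Let $(0,\bar y)\in\mathcal R$ with $\bar y_{[1,L_0]}=0$. The map $(t,x_1,u,\xi)\mapsto\Gamma(x_1,u,\xi)+t(0,\bar y,0)$ takes values in $\mathcal X$, whose dimension is the generic rank of $\mathrm d\Gamma$. Hence $(0,\bar y,0)$ lies in the range of $\mathrm d\Gamma$ for almost every $\xi_{[1,L]}$. In other words, almost surely $\bar y$ is the zero-input response to some state $\bar x_1$ and disturbances $\bar v_k\in\mathcal T_k$. Both may depend on $\xi$.

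We use two facts.

- A fixed $h\ne0$ lies in $\mathcal T_k$ with probability zero. Indeed, this probability is zero or one as in Theorem 1(iii), and $\kappa>0$.
- A left-invertible system of order at most $n$ is invertible with delay $n$ (Sain and Massey, 1969). Thus $\bar v_{[1,k]}$ is a fixed linear function of $\bar x_1$ and $\bar y_{[1,k+n]}$.

For $k\le L_0-n=n(n+2)$ we therefore have $\bar v_k=K_k\bar x_1$ with deterministic matrices $K_k$. The state $\bar x_1$ lies in each of the spaces

$$
\mathcal Q_k=\{x:K_jx\in\mathcal T_j\text{ for all }j\le k\}.
$$

Whenever $K_k\mathcal Q_{k-1}\ne\{0\}$, the first fact gives $\dim\mathcal Q_k<\dim\mathcal Q_{k-1}$ almost surely. So at most $n$ of $\bar v_1,\dots,\bar v_{n(n+2)}$ are nonzero, and $n$ consecutive ones vanish, say from time $k_0$ on.

The outputs also vanish during these $n$ steps. The state at time $k_0$ is therefore unobservable and never affects the output. Consequently $\bar y$ is the zero-state response to $\tilde v$, where $\tilde v_k=0$ for $k<k_0$ and $\tilde v_k=\bar v_k$ otherwise.

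By the second fact, $\tilde v_{[1,L-n]}$ depends only on $\bar y$ and is thus deterministic. Since $\tilde v_k\in\mathcal T_k$ almost surely, the first fact gives $\tilde v_{[1,L-n]}=0$. Hence $\bar y_{[1,L-n]}=0$. ∎

**Remark 2.** Theorem 2 recovers undisturbed responses, not the disturbance channel. It needs a valid degree bound $q$, and $n_q$ can be very large.

For (2) with $(A_\Theta,B_0)$ controllable, the shorter window $L=T_{\rm ini}+1$ suffices, with $n=d$. Steps 1 and 2 hold for any $L$. For $(\bar u,\bar y)\in\mathcal R$, the argument that opens Step 3 gives $\bar y_L-\Theta\bar z_L\in\mathcal T_L$ almost surely, so $\bar y_L=\Theta\bar z_L$. By controllability every $\bar z_L$ occurs. Thus $\mathcal R$ determines $\Theta$ and the disturbance realizations.

## 4. Examples

Table 1 evaluates the index for several disturbance models in (2).

**Table 1.** Index and first-order record length from Theorem 1.

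| Disturbance | Sensor | $\kappa$ | Record length |
|---|---|---|---|
| Any under Assumption 2 | $M=V$ | $1$ | $d$ |
| Discrete, or absent | none | $1$ | $d$ |
| PCE with one continuous germ and nonsingular covariance, $n_y\ge2$ | none | $1-1/n_y$ | $n_yd/(n_y-1)$ |
| Independent channels, each a mixture of a density and atoms of total mass $\alpha_i>0$ | none | $\min_i\alpha_i$ | $d/\min_i\alpha_i$ |
| Density on $\mathbb R^{n_y}$ | $M=V^\top V$ | $1/n_y$ | $n_yd$ |
| Density on $\mathbb R^{n_y}$ | none, or fixed linear of rank below $n_y$ | $0$ | impossible |
| Nonconstant affine PCE with a continuous germ | none | $0$ | impossible |

In the first two rows $\mathcal T=\{0\}$. They contain the data regimes of Pan et al. (2023) and Ou et al. (2025). In the last two rows $\mathcal T$ is a fixed nonzero subspace.

In the third row, $\mathcal T$ is spanned by $\Psi'(\xi)$, which almost surely avoids any fixed proper subspace. Corollary 1 applies with $c=n_y-1$. In the fifth row, $\mathcal T=V^\perp$ and $c=1$. One scalar energy reading per step thus achieves what $n_y-1$ fixed linear sensors cannot.

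The fourth row covers intermittent and saturated disturbances. Here $\mathcal T$ is spanned by the axes of the channels that are not at an atom. Any $\mathcal W$ projects injectively onto some set of $\dim\mathcal W$ coordinates. Hence $\mathbb E[\dim(\mathcal W\cap\mathcal T)]\le(1-\min_i\alpha_i)\dim\mathcal W$, with equality for one axis. Counting equations and unknowns would predict the average of the $\alpha_i$. The maximum over subspaces in (1) is therefore needed.

Finally, take the dimensions of the helicopter example of Ou et al. (2025), that is, $n_u=n_y=T_{\rm ini}=2$ and $d=8$. With their uniform disturbances and no sensor, $\kappa=0$. For almost every system of this size, no estimator can remove the error of their Scheme III entirely. With an energy sensor, Corollary 1 shows that 19 samples suffice and 15 do not. The same numbers hold without any sensor for the Hermite expansion $V=(\xi,\ \xi^2-1)$.

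For the energy sensor, the construction in Remark 2 has $L=3$, $q=2$ and $n_q=\binom{17}{2}=136$. It is almost surely exact from 147 samples for every system of this size with $(A_\Theta,B_0)$ controllable.

## 5. Conclusion

For almost every VARX system with i.i.d., piecewise analytic disturbances and exactly measured outputs, a finite disturbed record can yield an exact stochastic fundamental lemma if and only if no fixed disturbance direction is almost surely tangent to the distribution and invisible to the sensor. The required length is $d/\kappa$ to first order, and every dithered input attains it. For a single PCE with a continuous germ, the same condition gives exact undisturbed predictions for controllable state-space systems with a left-invertible disturbance channel.

Open questions include efficient algorithms near the threshold, explicit bounds on the constant in Proposition 1, singular continuous germs, and the sharp record length for state-space models.
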